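# Ranking Hybrid, Time-Based and Quantity-Based Shipment Consolidation Policies under Poisson Demand: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a warehouse that faces Poisson demand, replenishes in bulk, and consolidates outbound shipments under a quantity-based, hybrid or time-based policy. Wei, Çetinkaya and Cline compared these policies by linear and squared order delay at a common dispatch frequency. Using an approximation of the replenishment cycle, they also ranked them by inventory and cost at common dispatch and replenishment frequencies. We give a short, self-contained proof of all four comparisons. One application of Chebyshev's association inequality replaces their analysis of truncated Poisson moments, and no martingales or numerical tests are needed. As in the original, the delay comparisons are exact, while the inventory and cost comparisons concern the approximate expressions. A separate proposition gives versions for the true inventory and cost with explicit error bounds.

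## 1 Introduction and Motivations

A warehouse that pays a fixed charge for every outbound shipment saves money by letting orders accumulate. Three rules for ending the wait are standard. A quantity-based policy (QP) ships when a prescribed number of orders is present. A time-based policy (TP) ships after a prescribed time. A hybrid policy (HP) has both a threshold and a time limit, and ships at whichever is reached first.

Wei, Çetinkaya and Cline [12] compared these rules in a Poisson model that also includes inbound replenishment. Their main theorem ranks the long-run average costs as

$$AC_{QP}\lesssim AC_{HP}\lesssim AC_{TP}$$

when the delay penalty is linear and the dispatch and replenishment frequencies are matched. The symbol $\lesssim$ indicates that replenishment quantities are replaced by the approximations recalled in Section 4.1. The theorem rests on comparisons of average order delay ($AOD$) and average inventory rate ($AIR$), and comes with a comparison of average order squared delay ($AOSD$). Our purpose is to derive all of these from two short lemmas.

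Section 2 reviews earlier work and explains what is simplified. Section 3 sets up the model, Section 4 states the comparisons, and Section 5 concludes. Proofs are in the Appendix.

## 2 Previous Literature and Our Contributions

### 2.1 Related Literature on Pure Consolidation

Without inventory decisions, the three policies were compared by simulation in [7], and by a mixture of analysis and computation in [5]. The ranking by $AOD$ at a common dispatch frequency was proved in [11]. There, a martingale expresses the delay through the first two moments of the load. Convexity then shows that QP is best, a step we keep. The superiority of HP over TP reduces to the fact that a Poisson variable capped at an integer has variance below its mean, which [11] proves by a sign-change argument. The weak form of that inequality is also a special case of a result of Kemperman [8].

### 2.2 Related Literature on Integrated Consolidation

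The model with replenishment and its approximation originate in [3], which treats TP; see also [2]. The comparison with QP and HP in [4] is numerical. The analytical comparisons are Theorems 7, 9, 11 and 14 of [12], in the numbering of the arXiv version.

The proofs in [12] compute the cycle quantities with three martingales, a renewal equation and a term-by-term evaluation of a stochastic integral. Four further lemmas analyze ratios of truncated Poisson moments as functions of the Poisson mean. One ratio is shown to be monotone and another unimodal, and their limits are evaluated. That neither QP nor HP dominates in $AOSD$ is shown numerically. We know of no other proof of the $AOSD$ comparison.

### 2.3 Overview of Our Results

We work with arrival times rather than loads. The argument has three steps.

1. One integral gives the linear and squared delays of all three policies as moments of a truncated arrival time (Lemma 1).
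2. Each such moment is at most a product of means of consecutive truncated arrival times (Lemma 2). This gives the superiority of HP over TP for both delay measures, and leads to a proof of the non-dominance statement.
3. Wald's identity transfers the delay ranking to the approximate costs.

Lemma 1 is equivalent to formulas in [12], whose Lemma 3 already relates truncated Poisson and gamma moments. Lemma 2 combines two classical tools, size biasing of the gamma law (see [1]) and Chebyshev's association inequality [6]. Our contribution is this route to the comparisons. No lemma of [8], [11] or [12] is used.

Proposition 8 bounds the effect of removing the approximation. It adapts Lorden's argument for the mean overshoot [9] and is not needed for the four theorems.

## 3 Integrated Model

### 3.1 Problem Setting and Underlying Stochastic Processes

Unit orders arrive according to a Poisson process $N(t)$. We choose the time unit so that the rate is $1$. This loses no generality, because a change of unit multiplies each performance measure by a positive constant common to all policies. Let $\tau_j$ be the $j$th arrival time, with $\tau_0=0$ and $\tau_\infty=\infty$, and write $x\wedge y=\min(x,y)$.

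A policy with threshold $k$ and time limit $T$ dispatches at time $L^C=\tau_k\wedge T$ and then starts afresh. Its load, which may be empty, is $Z=N(L^C)$. An HP has a positive integer threshold $k=q_H$ and a limit $T=T_H\in(0,\infty)$. A QP has $T=\infty$, and a TP has $k=\infty$. The delay measures are

$$AOD=\frac{\mathbb E[W_1]}{\mathbb E[Z]},\qquad AOSD=\frac{\mathbb E[W_2]}{\mathbb E[Z]},\qquad\text{where } W_r=\sum_{i=1}^{Z}(L^C-\tau_i)^r .$$

A replenishment cycle begins with an integer stock $Q\ge0$. When a load to be dispatched exceeds the stock, the warehouse instantly buys enough to ship it and retain $Q$ units. Let $Z_1,Z_2,\dots$ be the successive loads, and put $S_i=Z_1+\dots+Z_i$ and $S_0=0$. The replenishment cycle then consists of

$$K=\min\{i:S_i>Q\}$$

consolidation cycles. We denote its length by $L^R$. The measure $AIR$ is the expected time integral of the stock over this cycle, divided by $\mathbb E[L^R]$.

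A replenishment costs $A_R$ plus $c_R$ per unit, and a dispatch costs $A_D$ plus $c_D$ per unit. Holding and waiting cost $h$ and $\omega$ per unit per unit time. All six parameters are nonnegative, and $AC$ is the long-run average cost.

### 3.2 Model Formulation: Delay and Cost

For a given time limit $T$, put

$$\sigma_j=\tau_j\wedge T,\qquad m_j=\mathbb E[\sigma_j].$$

**Lemma 1.** *For each of the three policies and $r=1,2$, with the convention $\infty-1=\infty$,*

$$\mathbb E[Z]=m_k=\sum_{0\le j<k}\mathbb P(\tau_{j+1}\le T),\tag{1}$$

$$\mathbb E[W_r]=\frac{\mathbb E[\sigma_{k-1}^{\,r+1}]}{r+1},\qquad \mathbb E[W_1]=\frac{\mathbb E[Z(Z-1)]}{2}.\tag{2}$$

From now on, $q$ denotes $\mathbb E[L^C]=\mathbb E[Z]$.

The consolidation cycles are i.i.d., and $K$ is a stopping time for them. Its mean is finite, since $Q+1$ nonempty loads suffice to exceed $Q$. Wald's identity [10] gives $\mathbb E[L^R]=q\,\mathbb E[K]=\mathbb E[S_K]$, where $S_K$ is the quantity bought and shipped in the replenishment cycle. It also gives the expected total delay $\mathbb E[K]\,\mathbb E[W_1]=\mathbb E[L^R]\,AOD$. By the renewal reward theorem [10], $AC$ is the expected cost of a cycle divided by its expected length, so

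$$AC=c_R+c_D+\frac{A_R}{\mathbb E[L^R]}+\frac{A_D}{q}+h\,AIR+\omega\,AOD.\tag{3}$$

## 4 Comparative Analysis

### 4.1 Summary of Expressions Used for Comparisons

We compare policies with the same expected consolidation cycle length $q$. Thus TP has time limit $q$, and QP has threshold $q$. **Whenever QP takes part in a comparison, $q$ is a positive integer.** For HP, the mean $\mathbb E[\tau_{q_H}\wedge T_H]$ increases strictly and continuously from $0$ to $q_H$ as $T_H$ grows. Hence the admissible thresholds are the integers $q_H>q$, and each determines $T_H$.

In (2), $\sigma_{k-1}$ equals the constant $q$ for TP. For QP it equals $\tau_{q-1}$, whose second and third moments are $(q-1)q$ and $(q-1)q(q+1)$. This gives Table 1.

| | QP | HP | TP |
|---|---|---|---|
| $2\,AOD$ | $q-1$ | $\mathbb E[\sigma_{q_H-1}^2]/q$ | $q$ |
| $3\,AOSD$ | $q^2-1$ | $\mathbb E[\sigma_{q_H-1}^3]/q$ | $q^2$ |

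*Table 1: Delay measures at a common expected consolidation cycle length.*

Under QP, a replenishment cycle has $n$ consolidation cycles, during which the stock is successively $(n-1)q,\dots,q,0$. Therefore

$$\mathbb E[L^R_{QP}]=nq,\qquad AIR_{QP}=\frac{(n-1)q}{2}.\tag{4}$$

For HP and TP, with stock levels $Q=Q_H$ and $Q=Q_T$, the comparisons in [12] use the substitutions

$$\mathbb E[L^R]\ \mapsto\ Q+1,\qquad AIR\ \mapsto\ \widehat{AIR}=\frac Q2+\frac{qQ}{Q+1}.\tag{5}$$

Let $\widehat{AC}$ be the result of making these substitutions in (3). The relations $\approx$ and $\lesssim$ established in [12] are equality and inequality between these expressions, with replenishment frequencies matched by

$$Q_H+1=Q_T+1=nq\tag{6}$$

(see Remark 13 and the proof of Theorem 11 there). We use (5) only to define the quantities being compared, and assume nothing about its accuracy.

### 4.2 A Property of Truncated Gamma Random Variables

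An untruncated arrival time has mean $j$ and $r$th moment $j(j+1)\cdots(j+r-1)$. Truncation turns this product formula into an inequality.

**Lemma 2.** *For $0<T<\infty$ and integers $j\ge0$ and $r\ge1$,*

$$\mathbb E[\sigma_j^{\,r}]\le m_j\,m_{j+1}\cdots m_{j+r-1}.$$

### 4.3 Comparative Results

#### 4.3.1 Order Delay Comparison

**Theorem 3** ([12, Theorem 7]). *At a common expected consolidation cycle length,*

$$AOD_{QP}<AOD_{HP}<AOD_{TP}.$$

**Theorem 4** (cf. [12, Theorem 9]). *At a common expected consolidation cycle length $q$,*

$$AOSD_{QP}<AOSD_{TP}\qquad\text{and}\qquad AOSD_{HP}<AOSD_{TP}.$$

*Both orders of QP and HP occur. If $q_H\ge3q^2$, then $AOSD_{QP}<AOSD_{HP}$. If $q_H=q+1$ and $q$ is sufficiently large, then $AOSD_{HP}<AOSD_{QP}$.*

#### 4.3.2 Inventory Comparison

**Theorem 5** ([12, Theorem 11]). *At a common expected consolidation cycle length, and under (6),*

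$$\widehat{AIR}_{TP}=\widehat{AIR}_{HP}\ge AIR_{QP}.$$

The expected waiting and holding costs per replenishment cycle are $\omega\,\mathbb E[L^R]\,AOD$ and $h\,\mathbb E[L^R]\,AIR$. When replenishment cycle lengths are matched, Theorems 3 and 5 therefore rank these costs as well, the latter under (5).

#### 4.3.3 Cost Comparison

**Theorem 6** ([12, Theorem 14]). *With a linear delay penalty, at a common expected consolidation cycle length, and under (6),*

$$AC_{QP}\le\widehat{AC}_{HP}\le\widehat{AC}_{TP}.$$

*Both inequalities are strict if $\omega>0$.*

**Remark 7.** The hats cannot simply be removed. Here $q_H\ge2$, so under HP the event $S_K>Q_H+1$ has positive probability. Under (6) the true value of $\mathbb E[L^R_{HP}]$ thus exceeds $nq$, and (3) gives $AC_{HP}<AC_{QP}$ for large $A_R$. The next result limits the size of such reversals.

**Proposition 8.** *Suppose the policies have a common expected consolidation cycle length $q$. The true inventory rates and costs satisfy the following.*

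*(a) Under (6), $AIR_{QP}\le\min(AIR_{HP},AIR_{TP})$ and $|AIR_{HP}-AIR_{TP}|\le q/2$. If also $n\ge2$, then*

$$AC_{QP}\le\frac{n}{n-1}\,AC_{HP}\qquad\text{and}\qquad AC_{HP}\le\frac{n}{n-1}\,AC_{TP}.$$

*(b) If instead two of the policies have exactly the same $\mathbb E[L^R]$, their values of $AIR$ differ by at most $q$, and their costs follow the order of Theorem 6 up to an additive error of at most $hq$.*

## 5 Conclusion

Under Poisson demand and at equal dispatch frequency, the advantage of HP over TP in both linear and squared delay follows from one product bound for truncated arrival times. The approximate cost ranking of [12] then follows from the cost decomposition (3). Both lemmas use the form of the Poisson probabilities, so other demand processes would require a further idea.

## References

[1] R. Arratia, L. Goldstein and F. Kochman. Size bias for one and all. arXiv:1308.2729.

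[2] S. Axsäter. A note on stock replenishment and shipment scheduling for vendor-managed inventory systems. *Management Science* 47, 2001.

[3] S. Çetinkaya and C.-Y. Lee. Stock replenishment and shipment scheduling for vendor-managed inventory systems. *Management Science* 46, 2000.

[4] S. Çetinkaya, F. Mutlu and C.-Y. Lee. A comparison of outbound dispatch policies for integrated inventory and transportation decisions. *European Journal of Operational Research* 171, 2006.

[5] S. Çetinkaya, F. Mutlu and B. Wei. On the service performance of alternative shipment consolidation policies. *Operations Research Letters* 42, 2014.

[6] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[7] J. K. Higginson and J. H. Bookbinder. Policy recommendations for a shipment-consolidation program. *Journal of Business Logistics* 15, 1994.

[8] J. H. B. Kemperman. On the variance of a trimmed Poisson distribution. *Journal of Applied Probability* 16, 1979.

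[9] G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics* 41, 1970.

[10] S. M. Ross. *Stochastic Processes*, 2nd ed. Wiley, 1996.

[11] B. Wei, S. Çetinkaya and D. B. H. Cline. Analytical results on the service performance of stochastic clearing systems. arXiv:1912.05904.

[12] B. Wei, S. Çetinkaya and D. B. H. Cline. Inbound replenishment and outbound dispatch decisions under hybrid shipment consolidation policies: an analytical model and comparison. arXiv:2012.02392.

## Appendix: Proofs

Let $p_j(t)=e^{-t}t^j/j!$. This is both $\mathbb P(N(t)=j)$ and the density of $\tau_{j+1}$, and it satisfies

$$j\,p_j(t)=t\,p_{j-1}(t),\qquad j\ge1.\tag{7}$$

### A.1 Proof of Lemma 1

For $j<k$ we have $\int_0^Tp_j(t)\,dt=\mathbb P(\tau_{j+1}\le T)=\mathbb P(Z>j)$. For $t<T$, the event $\{\sigma_k>t\}$ is $\{N(t)<k\}$. Integrating its probability over $[0,T)$ gives (1).

Next, write

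$$W_r=\int_0^{\sigma_k}\sum_{i=1}^{N(t)}r(t-\tau_i)^{r-1}\,dt .$$

Given $N(t)=j$, the arrivals are distributed as $j$ independent uniform points of $[0,t]$, so the inner sum has mean $jt^{r-1}$. Hence

$$\mathbb E[W_r]=\int_0^Tt^{r-1}\sum_{j<k}j\,p_j(t)\,dt\overset{(7)}{=}\int_0^Tt^r\,\mathbb P(\sigma_{k-1}>t)\,dt=\frac{\mathbb E[\sigma_{k-1}^{\,r+1}]}{r+1}.$$

For $r=1$, the first integral also equals $\sum_{j<k}j\,\mathbb P(Z>j)=\mathbb E[Z(Z-1)]/2$. ∎

### A.2 Proof of Lemma 2

Chebyshev's association inequality states that $\mathbb E[f(X)g(X)]\le\mathbb E[f(X)]\,\mathbb E[g(X)]$ when $f$ is nonincreasing, $g$ is nondecreasing, and both are bounded. It follows by taking the expectation of $(f(X)-f(X'))(g(X)-g(X'))\le0$, where $X'$ is an independent copy of $X$.

The lemma is trivial if $j=0$ or $r=1$, so let $j\ge1$ and $r\ge2$. By (7), $\mathbb E[u(\tau_j)]=j\,\mathbb E[u(\tau_{j+1})/\tau_{j+1}]$ for every measurable $u\ge0$. Since $(t\wedge T)/t$ is nonincreasing in $t$ and $(t\wedge T)^{r-1}$ is nondecreasing,

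$$\mathbb E[\sigma_j^{\,r}]=j\,\mathbb E\Big[\frac{\sigma_{j+1}}{\tau_{j+1}}\,\sigma_{j+1}^{\,r-1}\Big]\le j\,\mathbb E\Big[\frac{\sigma_{j+1}}{\tau_{j+1}}\Big]\,\mathbb E[\sigma_{j+1}^{\,r-1}]=m_j\,\mathbb E[\sigma_{j+1}^{\,r-1}].$$

Induction on $r$ completes the proof. ∎

### A.3 Proof of Theorem 3

Consider the HP, and write $k=q_H$ and $T=T_H$. Its load $Z$ has mean $q$ and is not constant. Also $m_{k-1}<m_k=q$ by (1). Lemmas 1 and 2 give

$$q(q-1)<\mathbb E[Z(Z-1)]=\mathbb E[\sigma_{k-1}^2]\le m_{k-1}m_k<q^2 .$$

Divide by $q$ and use Table 1. ∎

### A.4 Proof of Theorem 4

Table 1 gives $AOSD_{QP}<AOSD_{TP}$. For the HP, keep the notation of A.3 and put $a=\mathbb P(N(T)\ge k)$ and $b=\mathbb P(N(T)>k)$, so that $a>b>0$. By (1), $m_{k-1}=q-a$ and $m_{k+1}=q+b$. Lemma 2 yields

$$3\,AOSD_{HP}=\frac{\mathbb E[\sigma_{k-1}^3]}{q}\le(q-a)(q+b)=q^2-q(a-b)-ab<q^2 .\tag{8}$$

Thus $AOSD_{HP}<AOSD_{TP}$. It remains to compare $3\,AOSD_{HP}$ with $q^2-1$.

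*The case $k\ge3q^2$.* Since $a=\mathbb P(Z=k)\le q/k$, Jensen's inequality gives

$$3\,AOSD_{HP}\ge\frac{(q-a)^3}{q}\ge q^2\Big(1-\frac1k\Big)^3>q^2\Big(1-\frac3k\Big)\ge q^2-1 .$$

*The case $k=q+1$, with $q$ large.* Let $d=a-b=p_k(T)$. By (8), it suffices to show that $qd+ab>1$. The function $p_k$ is largest at $k$, so Stirling's formula gives $d\le p_k(k)\sim(2\pi k)^{-1/2}$. For any time limit, (7) gives

$$\mathbb E[Z]=T(1-a)+kb.\tag{9}$$

With time limit $k$, the mean load would therefore be $k-k\,p_k(k)$, which is less than $k-1$ for large $k$. The actual mean load is $k-1$, so $T>k$.

Now (9) gives $k-1\ge k(1-d)$, that is, $kd\ge1$. Moreover $a>b\ge\mathbb P(N(k)>k)$, and this probability tends to $1/2$ by the central limit theorem. Since $d\to0$, we obtain $qd+ab\ge1-d+b^2>1$ for all large $q$. ∎

### A.5 Proof of Theorem 5

By (6), HP and TP have the same $Q=nq-1$. They also have the same $q$, hence the same $\widehat{AIR}$. This value is at least $Q/2\ge(n-1)q/2=AIR_{QP}$. ∎

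### A.6 Proof of Theorem 6

Under (5) and (6), the first four terms of (3) are the same for the three policies. The fifth is ordered by Theorem 5. The sixth is ordered by Theorem 3, strictly if $\omega>0$. ∎

### A.7 Proof of Proposition 8

Consider an HP or a TP, and let $\ell=\mathbb E[L^R]=\mathbb E[S_K]=q\,\mathbb E[K]$. Put $\varepsilon_1=\ell-(Q+1)$ and $\varepsilon_2=2\,AIR-Q$. We first prove that

$$\varepsilon_1\ge0,\qquad\varepsilon_2\ge0,\qquad\varepsilon_1+\varepsilon_2\le q.\tag{10}$$

The first inequality holds because $S_K\ge Q+1$.

For the second, let $M(x)=\sum_{i\ge0}\mathbb P(S_i\le x)$. On the event $\{i<K\}=\{S_i\le Q\}$, the stock during consolidation cycle $i+1$ is $Q-S_i$. That cycle is independent of $S_i$ and has mean length $q$. Hence

$$AIR=\frac{\mathbb E\big[\sum_{0\le i<K}(Q-S_i)\big]}{\mathbb E[K]}=\frac{\sum_{x=0}^{Q-1}M(x)}{M(Q)}.$$

Restarting the walk $(S_i)$ when it first exceeds $x$ shows that $M(Q)\le M(x)+M(Q-1-x)$ for integers $0\le x<Q$. Summing over $x$ gives $\varepsilon_2\ge0$.

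For the third, the concave function $\varphi(s)=s(2Q+1-s)$ satisfies

$$\varphi(S_{i+1})-\varphi(S_i)=2(Q-S_i)Z_{i+1}-Z_{i+1}(Z_{i+1}-1).$$

Sum over $0\le i<K$ and take expectations, using the same independence and (2). With Jensen's inequality this gives

$$2\ell\,(AIR-AOD)=\mathbb E[\varphi(S_K)]\le\ell\,(2Q+1-\ell).$$

So $\varepsilon_1+\varepsilon_2\le2\,AOD$, which is at most $q$ by Table 1 and Theorem 3. This proves (10).

(a) With $Q=nq-1$, (10) shows that both HP and TP satisfy

$$nq\le\ell\le(n+1)q,\qquad AIR_{QP}\le\frac Q2\le AIR\le\frac{Q+q}{2}.$$

The inventory claims follow. For $n\ge2$, both $(n+1)/n$ and $(Q+q)/Q$ are at most $n/(n-1)$. The cost claims follow by comparing (3) term by term and using Theorem 3.

(b) For HP and TP, (10) gives $|2\,AIR-(\ell-1)|=|\varepsilon_2-\varepsilon_1|\le q$. By (4), the bound $|2\,AIR-(\ell-1)|\le q$ also holds for QP. Two policies with the same $\ell$ therefore differ in $AIR$ by at most $q$. The cost claim follows from (3) and Theorem 3. ∎
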